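# An Order-Optimal Design of Private Information Retrieval for Uncoded Storage Constrained Databases When Entire Storage Groups Can Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** In storage constrained private information retrieval (SC-PIR), a user retrieves one of $K$ messages from $N$ databases, each holding an uncoded fraction $\mu=t/N$ of the library. Woolsey, Chen and Ji showed that, without collusion, a few disjoint or cyclic storage groups are as good as the $\binom Nt$ groups of coded caching. We ask whether this remains true when any $T$ databases may collude, where $t$ is an integer and $2\le t\le T\le N$. Running a separate scheme on each group of $t$ databases then downloads all $K$ messages. We show that the optimal download per desired symbol, over all uncoded placements, is within a factor $O(t^3)$ of

$$K^{1/t}+K\binom{T-1}{t-1}\Big/\binom{N-1}{t-1},$$

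and within an additive $N$ of the second term. The converse allows nonlinear retrieval and message-dependent placement. For each individual placement, a linear program gives the optimal download within an additive $N$. If $T\le N-t$, the optimal coefficient of $K$ is attained only when the library is spread evenly over all $\binom Nt$ groups, as in coded caching.

## I. Introduction

Private information retrieval (PIR), introduced by Chor *et al.* [1], lets a user obtain one of $K$ messages from $N$ databases while hiding which one is wanted. When every database holds every message, Sun and Jafar found the capacity both without collusion [2] and with $T$ colluding databases [3]. In the latter case the optimal download per desired symbol is $1+T/N+\cdots+(T/N)^{K-1}$.

The SC-PIR problem limits each database to a fraction $\mu=t/N$ of the library. Its capacity under uncoded storage and no collusion was found in [4], [5], using the coded caching placement of [6]. That placement has one sub-message for each of the $\binom Nt$ groups of $t$ databases. Woolsey, Chen and Ji [7] observed that it suffices to run a full storage scheme separately on any balanced family of groups of size $t$. They achieved capacity with $N/t$ disjoint groups or $N$ cyclic groups, and concluded that the groups need not overlap. This approach was developed further in [8], [9].

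In this paper, we ask what overlap is worth when an entire group can collude, that is, when $T\ge t$. Collusion was named as a future direction in [4], but we know of no study of its effect on the choice of placement. For $T<t$, the method of [7] combined with [3] downloads fewer than $t$ symbols per desired symbol, whatever $K$ is. For $T\ge t$, the same method downloads the whole library. We show that coding across overlapping groups does far better.

The closest earlier results concern graph-based storage, where whole messages are replicated. Jia and Jafar [11] showed that, for a fixed storage pattern, the capacity tends to zero with $K$ if some class of messages has at most $T$ copies. Raviv, Tamo and Yaakobi [10] studied two copies per message, with at most one message per pair of databases. Their graphs of large girth give download $O(K^{1/2})$ for $T\le3$, $O(K^{2/3})$ for $T\le5$, and larger exponents for larger $T$. They also proved a linear programming converse for $T=2$ [10, Lemma 8], which our first converse bound extends.

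*Our Contributions:* Throughout, storage is uncoded and $2\le t\le T\le N$ are integers. Let $\Delta^*$ be the optimal download per desired symbol, and let

$$\rho=\binom{T-1}{t-1}\Big/\binom{N-1}{t-1}=\prod_{i=1}^{t-1}\frac{T-i}{N-i}.$$

1. For every $K$ and every $\epsilon\in(0,1]$, we prove (Theorems 4 and 5)

$$\max\Big\{K\rho,\ \frac{K^{1/t}}{2t+2}\Big\}\ \le\ \Delta^*\ \le\ (1+\epsilon)K\rho+\frac{4t^2}{\epsilon}K^{1/t}.\tag{1}$$

   This determines the capacity within a factor $O(t^3)$, uniformly in $N$, $K$ and $T$. In particular, with two copies and enough databases, the exponent of $K$ is $1/2$ for every $T\ge2$.

2. For every placement, we determine the optimal download within an additive $N$ (Theorems 1 and 5). When $T=t$ and the library is spread evenly over $F$ distinct groups of size $t$, the optimal rate is asymptotic to $\mu F/K$ as $K\to\infty$ (Theorem 2). The rate is thus proportional to the number of groups, which [7] seeks to reduce.

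3. For $T\le N-t$, only an even spread over all groups of size $t$ attains the optimal coefficient $\rho$ (Theorem 6).

4. For fixed $t$ and $T$, we find the order of the optimal download when at most $F\ge N$ groups are allowed (Theorem 7).

*Notation Convention:* We write $[n]=\{1,\dots,n\}$. For $B\subseteq[N]$, we put $B^c=[N]\setminus B$, $A_B=(A_n)_{n\in B}$ and $d(B)=\sum_{n\in B}d_n$, and likewise for other letters. The $\theta$-th unit vector is $e_\theta$. Entropies are in $q$-ary units.

## II. Problem Formulation

The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. An uncoded placement $\mathcal P$ assigns each of the $KL$ symbols to a non-empty set of databases, called its *group*. Let $W_{k,S}$ be the part of $W_k$ whose group is exactly $S$. Database $n$ stores $Z_n=(W_{k,S}:k\in[K],\,S\ni n)$. Different messages may be split differently.

The *profile* of $\mathcal P$ is $\alpha_S=\frac1{KL}\sum_k|W_{k,S}|$. Its number of groups, $F$, is the number of sets $S$ with $\alpha_S>0$. The storage constraint is $\sum_{S\ni n}\alpha_S\le\mu=t/N$ for all $n$. Hence

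$$\sum_S\alpha_S=1,\qquad \sum_S|S|\,\alpha_S\le t.\tag{2}$$

To retrieve $W_\theta$, the user draws queries $Q=(Q_1,\dots,Q_N)$ independently of the messages. Database $n$ returns an answer $A_n$, which is a function of $(Q_n,Z_n)$ and whose length is determined by $Q_n$. We require:

- *Correctness:* $H(W_\theta\mid A_{[N]},Q)=0$.
- *Privacy:* for $|B|\le T$, the distribution of $Q_B$ does not depend on $\theta$.

Let $D_n$ be the expected length of $A_n$. By privacy, it does not depend on $\theta$. The *cost* of a scheme is $D/L$, where $D=\sum_nD_n$, and its rate is $L/D$.

We write $\Delta(\mathcal P)$ for the infimum of the cost over all $q$, $L$ and schemes, keeping the fractions $|W_{k,S}|/L$ fixed. Finally, $\Delta^*=\inf_{\mathcal P}\Delta(\mathcal P)$, and the capacity is $1/\Delta^*$.

We use the splitting principle of [7, Theorem 1]. Suppose the messages are cut into parts of relative sizes $\gamma_i$, and private schemes of costs $\Delta_i$ are run on the parts with independent randomness. The result is private and has cost $\sum_i\gamma_i\Delta_i$.

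## III. The Proposed Scheme When $K$ Is Large

The first scheme has a public part, which does not depend on $\theta$, and a private part. The public part supplies enough parity symbols that the databases outside any coalition could complete the retrieval by themselves. The saving arises because one parity symbol serves many coalitions.

### A. An Example with $N=3$ and $t=T=2$

*1) Storage Placement Scheme:* We use the cyclic placement of [7], with indices modulo 3. Each message has three sub-messages of two bits each, so $L=6$. Let $x_i,y_i\in\mathbb F_2^K$ collect the first and second bits of sub-message $i$ across the $K$ messages. Database $n$ stores $x_n,y_n,x_{n+1},y_{n+1}$.

*2) PIR Scheme:* The user draws $u_1,u_2,u_3\in\mathbb F_2^K$ uniformly subject to $u_1+u_2+u_3=e_\theta$, and sends $u_n$ to database $n$. The answers are as follows.

| | DB1 | DB2 | DB3 |
|---|---|---|---|
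| Public | $x_1+y_2$ | $x_2+y_3$ | $x_3+y_1$ |
| Private | $\langle u_1,x_1\rangle$ | $\langle u_2,x_2\rangle$ | $\langle u_3,x_3\rangle$ |
| Private | $\langle u_1,x_2\rangle$ | $\langle u_2,x_3\rangle$ | $\langle u_3,x_1\rangle$ |
| Private | $\langle u_1,y_1\rangle$ | $\langle u_2,y_2\rangle$ | $\langle u_3,y_3\rangle$ |

Knowing $x_{n-1}+y_n$, the user converts $\langle u_n,y_n\rangle$ into $\langle u_n,x_{n-1}\rangle$. The user then has $\langle u_n,x_i\rangle$ for all $n$ and $i$. Summing over $n$ gives the $\theta$-th entry of each $x_i$, and the public row then gives that of each $y_i$.

*3) Achievable Rate:* We have $D=3K+9$, so the rate is $2/(K+3)$. This exceeds the rate $1/K$ of separate retrieval when $K\ge4$.

*4) Privacy Constraint:* Any two of the $u_n$ are independent and uniform.

### B. General Achievable Scheme for an Arbitrary Placement

For a profile $\alpha$, define

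$$\tau(\alpha)=\min\Big\{d([N]):\ d\in\mathbb R_{\ge0}^N,\ \ d(B)\ge\sum_{S\subseteq B}\alpha_S\ \text{ for all }|B|\le T\Big\}.\tag{3}$$

Fix a rational minimizer $d$. Choose $L$ so that all sub-message sizes and all $KLd_n$ are integers, and take $q>\binom NT$.

Write the library as a vector $w\in\mathbb F_q^{KL}$. A matrix with $KL$ columns is *local to $n$* if it vanishes on the columns not stored at database $n$. Let $\Lambda_B$ be the set of columns whose group is contained in $B$.

*1) Public Part:* We claim that there are matrices $P_n$, local to $n$ and with $KLd_n$ rows, whose stack $P$ satisfies

$$\text{the columns of }P\text{ in }\Lambda_B\text{ are linearly independent whenever }|B|=T.\tag{4}$$

This follows from a standard generic rank argument. Treat the permitted entries as distinct indeterminates. Take $\Lambda\subseteq\Lambda_B$, and let $B'\subseteq B$ be the union of the groups of its columns. Every row of every $P_n$ with $n\in B'$ has a permitted entry in $\Lambda$. By (3), the number of these rows is

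$$KL\,d(B')\ge|\Lambda_{B'}|\ge|\Lambda|.$$

Hall's theorem therefore matches the columns in $\Lambda_B$ to distinct rows. The corresponding minor is a nonzero polynomial of degree at most one in each variable. The product of these minors over all $B$ has degree at most $\binom NT<q$ in each variable, so it is nonzero at some point over $\mathbb F_q$. This proves (4).

Database $n$ sends $P_nw$.

*2) Private Part:* Let $E_\theta$ be the $L\times KL$ matrix with $E_\theta w=W_\theta$. The user draws $(G,Q_1,\dots,Q_N)$ uniformly from the solutions of

$$GP+\sum_{n}Q_n=E_\theta,\qquad Q_n\in\mathbb F_q^{L\times KL}\text{ local to }n.\tag{5}$$

Database $n$ receives $Q_n$ and sends $Q_nw$. The user computes $W_\theta=G(Pw)+\sum_nQ_nw$.

*3) Achievable Rate:*

**Theorem 1.** *Every uncoded placement $\mathcal P$ with profile $\alpha$ satisfies $\Delta(\mathcal P)\le K\tau(\alpha)+N$.*

*Proof:* The download is $KL\tau(\alpha)+NL$. It remains to check that (5) is solvable and that the scheme is private.

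Fix $B$ with $|B|=T$. By (4), there is a $G$ for which $E_\theta-GP$ vanishes on $\Lambda_B$. Each remaining column is stored at some $n\notin B$, and we assign that column of $E_\theta-GP$ to $Q_n$. This gives a solution of (5) with $Q_B=0$.

A uniform solution of (5) is this solution plus a uniform solution of the homogeneous system. Hence $Q_B$ has the same distribution as in the homogeneous system, which does not involve $\theta$. ∎

### C. Comparison of Storage Placements

Theorem 5 will show that $\Delta(\mathcal P)\ge K\tau(\alpha)$. Thus $\tau$ is the exact coefficient of $K$, and it ranks the placements for large $K$.

**Theorem 2.** *Let $2\le t\le T\le N$. Every placement with $F$ groups has $\tau\ge 1/(t^2\mu F)$. Moreover:*

1. *The disjoint placement of [7], defined when $t$ divides $N$, has $\tau=1$.*
2. *The cyclic placement of [7] has $\tau=(T-t+1)/T$ if $T<N$.*
3. *The coded caching placement, with $\alpha_S=1/\binom Nt$ for all $|S|=t$, has $\tau=\rho$.*
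4. *If $T=t$, a placement with $F$ groups, each of size $t$ and weight $1/F$, has $\tau=1/(\mu F)$.*

*Proof:* Let $\beta=\sum_{|S|\le t}\alpha_S$. By (2), $\beta+(1-\beta)(t+1)\le t$, so $\beta\ge1/t$. A feasible $d$ has $d(S)\ge\alpha_S$ whenever $|S|\le t$. The storage constraint and the Cauchy–Schwarz inequality give

$$\mu\, d([N])\ge\sum_{|S|\le t}\alpha_S\,d(S)\ge\sum_{|S|\le t}\alpha_S^2\ge\frac{\beta^2}{F}.$$

This proves the general bound. With $\beta=1$, it also proves the lower bounds in 1) and 4). These are attained by $d_n=1/N$ and $d_n=1/(tF)$, respectively.

In 2), the groups are the $N$ cyclic intervals of length $t$, each of weight $1/N$. A set of size $b\le T<N$ contains at most $\max\{b-t+1,0\}\le b(T-t+1)/T$ of them. So $d_n=(T-t+1)/(TN)$ is feasible. Summing the constraints for the $N$ intervals of length $T$ shows that it is optimal.

In 3), a set of size $b\le T$ contains weight

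$$\frac{\binom bt}{\binom Nt}=\frac bN\cdot\frac{\binom{b-1}{t-1}}{\binom{N-1}{t-1}}\le\frac{b\rho}N,$$

with equality at $b=T$. So $d_n=\rho/N$ is feasible. Summing the constraints for all sets of size $T$ shows that it is optimal. ∎

For example, take $N=20$ and $t=T=5$. Up to an additive 20, the disjoint, cyclic and coded caching placements cost $K$, $K/5$ and $K/3876$. Without collusion their costs are equal.

## IV. The Proposed Scheme When $N$ Is Large

The private part above costs $N$. We now reduce this cost by making the public symbols Reed–Solomon syndromes.

One step of the scheme is the star product query of Freij-Hollanti *et al.* [12]. The stored data is not a codeword, so that query leaves an error which depends on the syndrome. The error is retrieved recursively from another copy of the data. Recursion over the coordinates of an array is familiar from [13]. Here the array indexes the symbols within a message, and each level uses one of the $t$ copies.

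### A. An Example with $t=T=2$

*1) Storage Placement Scheme:* Let $L=N^2$. The vector $X(i,n)\in\mathbb F_q^K$ collects symbol $(i,n)$ of all messages and is stored at databases $i$ and $n$. Fix distinct nonzero $a_1,\dots,a_N\in\mathbb F_q$.

*2) PIR Scheme:* Database $i$ sends $s_0(i)=\sum_nX(i,n)$ and $s_1(i)=\sum_na_nX(i,n)$.

For each $j\in[N]$, the user draws fresh uniform $f_0,f_1\in\mathbb F_q^K$ and sends $c_n=f_0+a_nf_1+\mathbb 1\{n=j\}e_\theta$ to database $n$. That database returns $\langle c_n,X(i,n)\rangle$ for all $i$. Then

$$\sum_n\langle c_n,X(i,n)\rangle-\langle f_0,s_0(i)\rangle-\langle f_1,s_1(i)\rangle$$

is symbol $(i,j)$ of $W_\theta$. Any two of the $c_n$ are independent and uniform.

*3) Achievable Rate:* The cost is $N+2K/N$. For $K=5000$ and $N=100$, this is 200.

### B. General Achievable Scheme

Fix $r\in[N]$ and put $m=r+T-1$. Partition $[N]$ into $\lceil N/r\rceil$ blocks of size at most $r$. Take $q>N$ and distinct nonzero $a_1,\dots,a_N\in\mathbb F_q$.

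*1) Storage Placement Scheme:* Let $L=N^t$. For $v\in[N]^t$, the vector $X_t(v)\in\mathbb F_q^K$ collects symbol $v$ of all messages. It is stored at each database that appears in $v$. Each database thus stores a fraction $1-(1-1/N)^t\le t/N$ of the library.

For $j=t,\dots,2$ and $v\in[N]^{j-1}$, define

$$X_{j-1}(v)=\big(X_{j-1}^{(0)}(v),\dots,X_{j-1}^{(m-1)}(v)\big),\qquad X_{j-1}^{(\ell)}(v)=\sum_{n}a_n^{\ell}X_j(v,n).$$

Then $X_j(v)$ has length $K_j=Km^{t-j}$. It depends only on symbols whose index begins with $v$, so each database appearing in $v$ can compute it.

*2) PIR Scheme:* A *task of level $j$* is a vector $u\in\mathbb F_q^{K_j}$ known to the user. To solve it is to learn $\langle u,X_j(v)\rangle$ for all $v\in[N]^j$. Retrieving $W_\theta$ is the task $e_\theta$ of level $t$.

Each database $n$ sends $X_1(n)$ in full. This solves all tasks of level 1.

Consider a task $u$ of level $j\ge2$. For each block $\mathcal I$, the user draws fresh uniform $f_0,\dots,f_{T-1}\in\mathbb F_q^{K_j}$ and sends

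$$c_n=\sum_{i=0}^{T-1}a_n^if_i+\mathbb 1\{n\in\mathcal I\}\,u\tag{6}$$

to every database $n$. That database returns $\langle c_n,X_j(v,n)\rangle$ for all $v\in[N]^{j-1}$. For $0\le h<|\mathcal I|$,

$$\sum_{n}a_n^h\langle c_n,X_j(v,n)\rangle=\sum_{n\in\mathcal I}a_n^h\langle u,X_j(v,n)\rangle+\sum_{i=0}^{T-1}\langle f_i,X_{j-1}^{(h+i)}(v)\rangle.\tag{7}$$

Here $h+i\le m-1$. The last sum therefore equals $\langle u',X_{j-1}(v)\rangle$ for a vector $u'$ that depends only on $h$ and the $f_i$. The user treats each such $u'$ as a task of level $j-1$.

Once those tasks are solved, (7) is an invertible Vandermonde system for the values $\langle u,X_j(v,n)\rangle$ with $n\in\mathcal I$. Doing this for all blocks solves $u$. No query depends on an answer, so all queries are sent in one round.

*3) Achievable Rate:*

**Theorem 3.** *For $2\le t\le T\le N$ and $r\in[N]$, this scheme is private and has cost*

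$$(t-1)\Big\lceil\frac Nr\Big\rceil+K\Big(\frac{r+T-1}{N}\Big)^{t-1}.\tag{8}$$

*The same cost is achievable with the coded caching placement.*

*Proof:* A task of level $j\ge2$ downloads $\lceil N/r\rceil N^j$ symbols and creates $N$ tasks of level $j-1$. There are thus $N^{t-j}$ tasks of level $j$, and each of the levels $2,\dots,t$ downloads $\lceil N/r\rceil N^t$ symbols. Level 1 downloads $NKm^{t-1}$ symbols. Dividing by $N^t$ gives (8).

For privacy, fix $B$ with $|B|=T$, and list the pairs (task, block) from level $t$ downward. Condition on the randomness of all pairs before a given one. This fixes $u$ and all earlier queries. By (6) and the invertibility of a $T\times T$ Vandermonde matrix, $(c_n)_{n\in B}$ is still uniform. Hence the entire query to $B$ is uniform for every $\theta$.

Finally, run $M$ independent copies of the scheme, where $M$ is divisible by $\binom{N-s}{t-s}$ for all $s\in[t]$. Distribute the $M$ symbols with index $v$ equally among the groups of size $t$ that contain all entries of $v$. By symmetry this is the coded caching placement. The scheme ignores any extra stored copies. ∎

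For $t=2$ and $N\ge T\sqrt K$, the choice $r=\lceil N/\sqrt K\rceil$ gives cost at most $3\sqrt K+1$.

### C. Combining the Two Schemes

**Theorem 4.** *For $2\le t\le T\le N$, any $K$ and any $\epsilon\in(0,1]$, the coded caching placement achieves cost at most*

$$\min\Big\{K\rho+N,\ \ (1+\epsilon)K\rho+\frac{4t^2}{\epsilon}K^{1/t}\Big\}.$$

*Proof:* The first bound follows from Theorems 1 and 2. For the second, let $\lambda=K^{1/t}\ge1$.

*Case $T<2t^2/\epsilon$.* Put $N'=\min\{N,\lceil T\lambda\rceil\}\ge T$. Split the messages equally among all sets of $N'$ databases, and use the coded caching placement within each set. The overall placement is again the coded caching placement. By Theorems 1 and 2, the cost is at most $K\rho'+N'$, where

$$\rho'=\prod_{i=1}^{t-1}\frac{T-i}{N'-i}\le\Big(\frac T{N'}\Big)^{t-1}.$$

If $N'=N$, then $\rho'=\rho$. Otherwise $K\rho'\le K\lambda^{1-t}=\lambda$. In either case the cost is at most $K\rho+(T+2)\lambda\le K\rho+4t^2\lambda/\epsilon$.

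*Case $T\ge2t^2/\epsilon$.* Use Theorem 3 with $\delta=\epsilon/(4t)$ and $r=\lceil\delta N/\lambda\rceil$. We have

$$\frac{r+T-1}N\le\frac TN+\frac\delta\lambda\le(1+\delta)\max\Big\{\frac TN,\frac1\lambda\Big\},\qquad(1+\delta)^{t-1}\le e^{\epsilon/4}\le\frac1{1-\epsilon/4},$$

and

$$\rho\ge\Big(\frac TN\Big)^{t-1}\prod_{i=1}^{t-1}\Big(1-\frac iT\Big)\ge\Big(1-\frac{t^2}{2T}\Big)\Big(\frac TN\Big)^{t-1}\ge\Big(1-\frac\epsilon4\Big)\Big(\frac TN\Big)^{t-1}.$$

Since $(1-\epsilon/4)^{-2}\le1+\epsilon$, the second term of (8) is at most $(1+\epsilon)K\rho+4\lambda/3$. The first term is at most $(t-1)(4t\lambda/\epsilon+1)$. The result follows because $t-1+4\lambda/3\le4t\lambda/\epsilon$. ∎

## V. Converse Bounds

We now show that both terms in (1) are needed. We use the following consequence of privacy.

**(P)** *Let $|B|\le T$. An entropy or mutual information that is conditioned on $Q$, and otherwise involves only $A_B$ and message symbols, has the same value for every $\theta$.*

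Indeed, given $Q$, the joint distribution of the messages and $A_B$ depends only on $Q_B$. The distribution of $Q_B$ does not depend on $\theta$.

**Theorem 5.** *Let $2\le t\le T\le N$. Every uncoded placement $\mathcal P$, with profile $\alpha$, satisfies*

$$\text{(a)}\ \ \Delta(\mathcal P)\ge K\tau(\alpha)\ge K\rho,\qquad\qquad\text{(b)}\ \ \Delta(\mathcal P)\ge\frac{K^{1/t}}{2t+2}.$$

*Proof of (a):* Let $|B|\le T$. The answers $A_{B^c}$ are functions of $(Z_{B^c},Q)$, so $H(W_k\mid A_B,Z_{B^c},Q)=0$ when $\theta=k$. By (P), this holds for all $k$ when $\theta=1$. Therefore

$$D(B)\ge H(A_B\mid Z_{B^c},Q)\ge H(W_1,\dots,W_K\mid Z_{B^c})=KL\sum_{S\subseteq B}\alpha_S.$$

Thus $d_n=D_n/(KL)$ is feasible in (3), and $D/L\ge K\tau(\alpha)$.

Next, a uniformly chosen set of $T$ databases contains a given set of size $s$ with probability $\varphi(s)=\binom{N-s}{N-T}/\binom NT$. The function $\varphi$ is non-increasing on $[N]$. It is also convex, since for $2\le s\le N-1$

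$$\varphi(s-1)-2\varphi(s)+\varphi(s+1)=\binom{N-s-1}{N-T-2}\Big/\binom NT\ge0,\tag{9}$$

where binomial coefficients outside their range are zero. Average the constraints of (3) over $|B|=T$, and then apply Jensen's inequality with (2). This gives

$$\frac TN\,\tau(\alpha)\ge\sum_S\alpha_S\,\varphi(|S|)\ge\varphi(t)=\frac TN\,\rho.\tag{10}$$

∎

Bound (a) vanishes as $N$ grows, so (b) needs a different idea. We discard the answers of a small random set $Y$ of databases. If the download is small, the remaining answers still carry much of the desired message. We attribute this information to individual groups, and privacy forces each group to carry such information about all $K$ messages at once.

*Proof of (b):* Call $S$ *small* if $1\le|S|\le t$. For small $S\subseteq U\subseteq[N]$, define

$$\iota_k(S,U)=I(W_{k,S};A_S\mid Z_{U^c},Q).$$

Since $t\le T$, (P) shows that this quantity does not depend on $\theta$.

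*Step 1.* For every $U\subseteq[N]$,

$$\sum_{k}\ \sum_{\text{small }S\subseteq U}\iota_k(S,U)\le D(U).\tag{11}$$

To see this, take $\theta=1$. Each term is at most $I(W_{k,S};A_U\mid Z_{U^c},Q)$. The sub-messages in the sum are mutually independent given $(Z_{U^c},Q)$. Hence the sum is at most their joint mutual information with $A_U$ given $(Z_{U^c},Q)$. This is at most $H(A_U\mid Q)\le D(U)$.

*Step 2.* For every $k$ and every $Y\subseteq[N]$,

$$\sum_{\text{small }S\subseteq Y^c}|W_{k,S}|\le D(Y)+\sum_{\text{small }S\subseteq Y^c}\iota_k(S,S\cup Y).\tag{12}$$

Take $\theta=k$ and put $J=Y^c$. List the small subsets $S_1,S_2,\dots$ of $J$ in order of non-increasing size. Let $V_i=W_{k,S_i}$ and $V=(V_i)_i$. By correctness,

$$H(V)=I(V;A_J,A_Y\mid Q)\le D(Y)+\sum_iI(V_i;A_J\mid V_1,\dots,V_{i-1},Q).$$

No earlier set in the list is contained in $S_i$, so each earlier set meets $J\setminus S_i$. Hence $V_1,\dots,V_{i-1}$ and $A_{J\setminus S_i}$ are functions of $(Z_{J\setminus S_i},Q)$. On the other hand, $V_i$ is independent of $(Z_{J\setminus S_i},Q)$. The $i$-th term is therefore at most

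$$I(V_i;A_{S_i},Z_{J\setminus S_i}\mid Q)=I(V_i;A_{S_i}\mid Z_{J\setminus S_i},Q)=\iota_k(S_i,S_i\cup Y).$$

*Step 3.* Let $\lambda=K^{1/t}$. If $\lambda<t$, then (b) follows from $D\ge L$, so assume $\lambda\ge t$. Put each database in $Y$ independently with probability $p=1/(1+\lambda)$. For small $S\subseteq U$,

$$\Pr(Y=U\setminus S)=\lambda^{|S|}\Pr(Y=U)\le K\Pr(Y=U).$$

Substituting $U=S\cup Y$ and using (11), we obtain

$$\mathbb E\sum_k\sum_{\text{small }S\subseteq Y^c}\iota_k(S,S\cup Y)\le K\sum_U\Pr(Y=U)\,D(U)=KpD.$$

Now sum (12) over $k$, take expectations and divide by $K$:

$$L\sum_{\text{small }S}\alpha_S(1-p)^{|S|}\le2pD.\tag{13}$$

Since $p\le1/(t+1)$, we have $(1-p)^s\ge1-s/(t+1)$. The right side of this inequality is non-positive for integers $s>t$. By (2), the sum in (13) is therefore at least

$$\sum_S\alpha_S\Big(1-\frac{|S|}{t+1}\Big)\ge\frac1{t+1}.$$

Thus $D/L\ge(1+\lambda)/(2t+2)$. ∎

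Theorems 4 and 5 prove (1), as well as $K\rho\le\Delta^*\le K\rho+N$. With $\epsilon=1$, the two sides of (1) differ by a factor of at most $2+8t^2(t+1)$.

For fixed $t$, we have $\rho=\Theta((T/N)^{t-1})$, so the behavior changes when $K$ is of order $(N/T)^t$. If $K(T/N)^t$ stays bounded, then $\Delta^*=\Theta(K^{1/t})$. If $K(T/N)^t\to\infty$, then $\Delta^*/(K\rho)\to1$.

## VI. Necessary Conditions on the Storage Placement

Without collusion, every feasible placement whose groups all have size $t$, and which splits all messages alike, achieves capacity [7, Theorem 4]. Under collusion the requirement is much stricter.

**Theorem 6.** *Let $2\le t\le T\le N-t$. Then $\tau(\alpha)=\rho$ if and only if $\alpha_S=1/\binom Nt$ for every $S$ of size $t$.*

*Proof:* Sufficiency follows from Theorem 2. For necessity, suppose $\tau(\alpha)=\rho$, and let $d$ attain (3). Both inequalities in (10) are then equalities.

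Since $0\le N-T-2\le N-t-1$, the difference (9) is positive at $s=t$. So some line of negative slope through $(t,\varphi(t))$ lies strictly below $\varphi$ at every other point of $[N]$. Equality on the right of (10) now forces every group to have size $t$. It follows that every storage constraint is tight.

Equality on the left of (10) gives

$$\sum_{S\subseteq B,\ |S|=t}\alpha_S=d(B)\qquad\text{for all }|B|=T.$$

The numbers $d(S)/\binom{T-1}{t-1}$ satisfy the same equations. Gottlieb's theorem [14] states that, for $t\le T\le N-t$, the inclusion matrix between the $T$-subsets and the $t$-subsets of $[N]$ has real rank $\binom Nt$. The solution is therefore unique, and $\alpha_S=d(S)/\binom{T-1}{t-1}$.

The tight storage constraint at database $n$ now reads

$$\binom{N-2}{t-1}d_n+\binom{N-2}{t-2}d([N])=\mu\binom{T-1}{t-1}.$$

So all $d_n$ are equal, and hence so are all $\alpha_S$ with $|S|=t$. ∎

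Suppose all messages are split alike, as in [7]. In the range of Theorem 6, every fixed split other than coded caching then loses a factor $\tau(\alpha)/\rho>1$ as $K\to\infty$. The next theorem gives the loss caused by limiting the number of groups.

**Theorem 7.** *Fix $2\le t\le T$. For all $K$ and all $F\ge N\ge T$, the optimal cost over uncoded placements with at most $F$ groups is*

$$\Theta\Big(K^{1/t}+\frac K{N^{t-1}}+\frac{KN}F\Big),$$

*where the constants depend only on $t$ and $T$.*

*Proof:* The lower bound follows from Theorems 2 and 5, since $\rho\ge N^{1-t}$.

For the upper bound, let $g=\min\{K^{1/t},N,(F/N)^{1/(t-1)}\}$. It suffices to achieve cost $O(K/g^{t-1})$. If $g<2T$, use the cyclic placement and download everything.

Otherwise let $b=\lfloor g/2\rfloor$, so that $b\ge T$ and $b\ge g/4$. Partition the databases into clusters whose sizes lie between $b$ and $2b$. Give a cluster of size $N'$ a fraction $N'/N$ of every message, and use the coded caching placement within that cluster.

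Each database then stores a fraction $t/N$ of the library. The number of groups is at most $N(2b)^{t-1}\le Ng^{t-1}\le F$. By Theorems 1 and 2, the cost is at most

$$K(T/b)^{t-1}+2b\le(4T)^{t-1}K/g^{t-1}+g.$$

Finally, $g\le K/g^{t-1}$ because $g\le K^{1/t}$. ∎

## VII. Discussion and Future Work

The explanation given in [7] for dispensing with coded caching is that SC-PIR serves a single user and needs no multicasting. When a whole group can collude, each coalition acts like a separate receiver. Given the storage outside the coalition, its answers must determine everything stored only inside it. Overlapping groups let one downloaded symbol count toward many of these requirements. For $T=t$ and large $K$, the gain over downloading everything is $\binom{N-1}{t-1}$, the number of groups containing a given database.

Three questions remain. First, we have not determined the constant in front of $K^{1/t}$, or the additive term between $K\rho$ and $K\rho+N$. Second, for $2\le T<t$ the cost is bounded in $K$, and we do not know whether overlap improves its limit as $K\to\infty$. Third, we have counted storage groups but have not minimized the message size $L$, the field size or the upload.
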